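# A Proximal Pruner That Matches the NP-Hardness Threshold for Layer-Wise N:M Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-wise pruning looks for $N$:$M$ sparse weights that minimize a squared loss with Hessian $H$. We determine how well this problem can be approximated in the worst case. Let $D$ be the block diagonal of $H$, with one block per cell, and assume $H\succeq\mu D\succ0$ for a fixed rational $\mu\in(0,1)$. A gradual proximal method comes within a factor $1/\mu+\varepsilon$ of the global optimum in every dimension. Achieving any factor below $1/\mu$ is NP-hard, for every pattern $1\le N<M$. The same threshold holds for every finite rational quantization grid with at least two points, and for unstructured sparsity when $D$ is the diagonal of $H$. The 2:4 regularizer of Kübler et al., divided by the $\ell_1$ norm of the cell, is within a factor $9/4+\varepsilon$ of the threshold when the features inside each cell are uncorrelated. By contrast, Wanda and SparseGPT can lose a factor linear in the dimension at every fixed $\mu<1$, even after an exact refit.

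## 1 INTRODUCTION

One-shot compression of a large language model treats each linear layer separately. It replaces the weights by ones that the hardware can process cheaply, while keeping the layer's output on calibration data nearly unchanged. For 2:4 sparsity, a row with $d$ weights has $6^{d/4}$ masks, and practical methods choose among them heuristically.

Kübler et al. (2025) observed that Wanda (Sun et al., 2024) solves this problem exactly when the input features are uncorrelated. For correlated features they proposed to let the mask form gradually, by running proximal gradient with a growing regularizer. In their experiments this lowered the layer-wise loss. It left open how far gradual pruning is from the global optimum, and whether another efficient method could get closer.

We answer both questions in the worst case, for a scale-free version of their method. Let $D$ be the block diagonal of the Hessian $H\succ 0$, and measure the correlation between cells by a number $\mu\in(0,1]$ with $H\succeq\mu D$. Uncorrelated cells have $\mu=1$. Our main result is that, unless P = NP, **the polynomial-time approximation threshold on this class is exactly $1/\mu$**, for every fixed rational $\mu<1$ and every $N$:$M$ pattern.

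A gradual proximal method approaches this ratio with polynomially many convex proximal steps (Theorem 4). The matching hardness holds whenever the allowed values of a cell form a closed non-convex set (Theorem 6), so it also covers quantization. For unstructured sparsity, with unit diagonal and $H\succeq\mu I$, we find the full trade-off. An algorithm that may keep $\sigma\ge1$ times as many weights as the optimum has threshold $\max\{1,1/(\sigma\mu)\}$ (Theorem 8).

The standard methods have no guarantee in terms of $\mu$ alone. For every fixed $\mu<1$, Wanda, SparseGPT and proximal pruning with three simpler regularizers can all be a factor $\Omega(d)$ from optimal, even after their surviving weights are refitted exactly (Theorem 9).

All proofs are in Appendix A.

## 2 PROBLEM AND RELATED WORK

### 2.1 Compression with Squared Loss

The layer-wise loss is a sum over rows, so we consider one row $w\in\mathbb R^d$. It consists of $n=d/M$ cells $w_1,\dots,w_n\in\mathbb R^M$. A *format* is a nonempty closed set $\mathcal C\subset\mathbb R^M$. Given dense weights $w^*$ and a Hessian $H\succ0$, the problem is

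$$\mathrm{OPT}=\min_{w\in\mathcal C^n}L(w),\qquad L(w)=(w-w^*)^\top H(w-w^*).\tag{1}$$

For $N$:$M$ sparsity, $\mathcal C$ is the set of vectors with at most $N$ nonzero entries. We call a format *rational* if it is a finite union of affine subspaces defined over $\mathbb Q$, with single points allowed. This includes $N$:$M$ sparsity, finite rational grids and codebooks, and sparsity combined with such a grid.

Let $D_c$ be the diagonal block of $H$ for cell $c$, and let $D=\operatorname{diag}(D_1,\dots,D_n)$. We call (1) a *$\mu$-instance* if

$$H\succeq\mu D .$$

This condition is invariant under rescaling of the features. It holds for $H=\mu I+(1-\mu)Z$ whenever $Z\succeq0$ has identity diagonal blocks, which is a normalized version of the synthetic Hessians of Kübler et al. It allows eigenvalues of order $d$.

Write $\|u\|_c^2=u^\top D_cu$. Let $\operatorname{dist}_c$ be the distance to $\mathcal C$ in this norm, and let $\Pi_c$ select a nearest point. The one-shot solution $\Pi(w^*)$ projects every cell separately. For $N$:$M$ sparsity and diagonal $D$, this is Wanda. The triangle inequality gives $H\preceq nD$, so

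$$L(\Pi(w^*))\le n\sum_c\operatorname{dist}_c^2(w^*_c)\le\frac n\mu\,\mathrm{OPT}.\tag{2}$$

### 2.2 Pruning

SparseGPT (Frantar & Alistarh, 2023) fixes the cells from left to right and compensates each error with later weights. Kübler et al. (2025) instead use the regularizer

$$r_{N:M}(u)=e_{N+1}(|u_1|,\dots,|u_M|),$$

where $e_j$ is the $j$-th elementary symmetric polynomial. They solve its proximal problem for 2:4 sparsity. Liu et al. (2025) apply it to end-to-end mask learning and prove convergence to critical points. These works do not bound the ratio to OPT for correlated features.

Roux et al. (2025) relax mask selection with frozen weights and prove an additive bound. Zhang et al. (2025) bound the error of sequential quantization in terms of the grid spacing.

### 2.3 Sparse Regression

Natarajan (1995) proved that sparse regression is NP-hard. For unit diagonal and $H\succeq\mu I$, he also showed that a greedy method matches the best $k$-sparse residual up to a constant with $O(k/\mu)$ weights, times a logarithmic factor. Foster et al. (2015) prove strong hardness without eigenvalue assumptions.

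Axiotis & Sviridenko (2021; 2022) need $O(k\kappa)$ weights, where $\kappa$ is a restricted condition number. Lin et al. (2026) study the barrier to improving this dependence. That parameter also involves the largest restricted eigenvalue, so a threshold in $\mu$ and one in $\kappa$ are different questions.

Our hardness proof encodes Label Cover by linear equations, following Arora et al. (1997). The new step is a replication of cells that turns the spread of a fractional solution into loss, with no loss in the constant.

### 2.4 Envelopes and Continuation

The algorithm is assembled from known tools.

- Its regularizer is the quadratic envelope of the format (Lasry & Lions, 1986; Larsson & Olsson, 2016; Carlsson, 2019). For sparsity it is given by the $k$-support norm (Argyriou et al., 2012), and it equals the variance of the best unbiased pruning (Chmiel et al., 2023).
- Pilanci et al. (2015) and Xie & Deng (2020) study the corresponding convex relaxation and its rounding.
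- Deforming a convex problem into a non-convex one is the graduated non-convexity of Blake & Zisserman (1987). Simões et al. (2021) do this with Lasry–Lions envelopes.

Our contribution is the approximation ratio and the proof that it cannot be improved.

## 3 THE APPROXIMATION THRESHOLD

### 3.1 Regularization

We call cell regularizers $r_c:\mathbb R^M\to[0,\infty]$ *$K$-admissible*, for $K\ge1$, if they satisfy three conditions.

- **(A1)** $r_c$ vanishes on $\mathcal C$.
- **(A2)** $r_c+\|\cdot\|_c^2$ is closed and convex.
- **(A3)** $\operatorname{dist}_c^2(z)\le\|z-u\|_c^2+Kr_c(u)$ for all $u,z$.

Condition (A2) prevents early commitment to a mask: it makes $L+\lambda\sum_cr_c$ convex for all $\lambda\le\mu$. Condition (A3) says that the regularizer covers the cost of rounding a cell. The two conditions bound $r_c$ from opposite sides, and they meet at the quadratic envelope

$$\rho_c(u)=\sup_z\big\{\operatorname{dist}_c^2(z)-\|z-u\|_c^2\big\}.$$

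**Fact 1 (The envelope).** *The regularizer $\rho_c$ is 1-admissible. Conditions (A1) and (A2) imply $r_c\le\rho_c$, and (A3) is equivalent to $\rho_c\le Kr_c$. Hence $\rho_c$ is the only 1-admissible regularizer.*

The regularizer $r_{2:4}$ is cubic, so no positive multiple of it satisfies (A2). Kübler et al. address its scale dependence by dividing by the mean absolute weight of the dense matrix. It becomes admissible when this normalization is applied to each cell at its current value.

**Lemma 2 (Regularizers for $N$:$M$ sparsity).** *Let $\mathcal C$ be the $N$:$M$ format.*

*a) If $D_c=I$, then $\rho_c(u)=\|u\|_{(N)}^2-\|u\|^2$, where $\|\cdot\|_{(N)}$ is the $N$-support norm. For $N=1$ this equals $2r_{1:M}(u)$.*

*b) Let $N=2$ and $\tilde r(u)=2r_{2:M}(u)/\|u\|_1$, with $\tilde r(0)=0$. If every $D_c$ has condition number at most $\chi$, then the regularizers $\gamma_{\min}(D_c)\,\tilde r$ are $\frac94\chi$-admissible. Here $\gamma_{\min}$ denotes the smallest eigenvalue.*

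### 3.2 Gradual Pruning

Algorithm 1 follows the scheme of Kübler et al. It uses an admissible regularizer, updates one cell at a time, and starts from the one-shot solution. By (A2), each proximal problem is strongly convex. In case a) of Lemma 2 it reduces to the proximal operator of the squared $N$-support norm, for which Argyriou et al. (2012) give an exact algorithm.

**Algorithm 1** Gradual pruning with schedule $0<\lambda_1\le\lambda_2\le\dots\le\lambda_{k_{\max}}<1$

1. Set $w\leftarrow\Pi(w^*)$.
2. For $k=1,\dots,k_{\max}$, and for $c=1,\dots,n$ in turn, set
$$z\leftarrow w_c-D_c^{-1}\big(H(w-w^*)\big)_c,\qquad w_c\leftarrow\arg\min_u\ \|u-z\|_c^2+\lambda_kr_c(u).$$
3. For $c=1,\dots,n$ in turn, compute $z$ in the same way and set $w_c\leftarrow\Pi_c(z)$.
4. Return $\hat w=w$.

Write $R(w)=\sum_cr_c(w_c)$ and $F_\lambda=L+\lambda R$. While $\lambda<\mu$, a sweep over the cells either makes progress or certifies that $F_\lambda$ is not much above OPT.

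**Lemma 3 (One sweep).** *Consider a $\mu$-instance with admissible regularizers and $\lambda<\mu$. If a sweep takes $w$, with $R(w)<\infty$, to $w^+$, then*

$$F_\lambda(w^+)\le\mathrm{OPT}+\frac{n^2}{(\mu-\lambda)(1-\lambda)}\big(F_\lambda(w)-F_\lambda(w^+)\big).$$

The quantity $L/\lambda+R$ never increases, whether we update a cell or raise $\lambda$. By Lemma 3, a slow schedule brings it down to about $\mathrm{OPT}/\mu$ before convexity is lost. At the end it bounds the loss of the output.

**Theorem 4 (Guarantee).** *Consider a $\mu$-instance with any format and $K$-admissible regularizers, and let $0<\varepsilon\le\frac14$. Suppose that at least*

$$T=\Big\lceil\frac{2n^2}{\varepsilon^2\mu}\ln\frac{n}{\varepsilon\lambda_1}\Big\rceil$$

*terms of the schedule lie in $[(1-2\varepsilon)\mu,(1-\varepsilon)\mu]$. Then Algorithm 1 returns $\hat w\in\mathcal C^n$ with*

$$L(\hat w)\le(1+5\varepsilon)\,\frac K\mu\,\mathrm{OPT}.$$

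The exponential schedule $\lambda_k=\lambda_1\beta^{k-1}$ qualifies if $\lambda_1\le\mu/2$, $1<\beta\le e^{\varepsilon/T}$, and it is continued as long as $\lambda_k<1$. Choosing it requires only a lower bound on $\mu$. The envelope has $K=1$, and the normalized 2:4 regularizer has $K=\frac94\chi$.

### 3.3 Matching Hardness

We first show that it is hard to tell a system with a Boolean solution from one whose near-solutions all spread their mass over small entries. Write $t^+=\max\{t,0\}$.

**Lemma 5 (Boolean or spread).** *For every $\eta\in(0,1)$ there are constants $q,\Gamma$ for which the following is NP-hard. The input is a rational quadratic polynomial $Q\ge0$ on $\mathbb R^{qm}$, with $Q(0)\le\Gamma m$ and quadratic part at most $\Gamma\|x\|^2$. The task is to distinguish two cases.*

- *YES: $Q(x)=0$ for some $x\in\{0,1\}^{qm}$ with exactly $m$ ones.*
- *NO: every $x$ with $Q(x)\le m$ and $\sum_ix_i^+\le m/\eta$ satisfies*
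$$\sum_{i:\,0<x_i\le\eta}x_i\ge(1-\eta)m .$$

A non-convex format always has a tie, meaning a point with two nearest points $a,b\in\mathcal C$. We represent each variable $x_i$ by a large group of cells with mean $a+x_i(b-a)$. The Hessian charges $\mu$ for moving a whole group, and almost 1 for variation within it. Because of the tie, a value $x_i\in[0,1]$ costs at least about

$$\mu x_i^2+x_i(1-x_i).$$

Boolean solutions thus pay $\mu$ per unit of mass, and spread solutions pay almost 1. The penalty $Q$ acts only on the group means, so it barely affects $D$.

**Theorem 6 (Hardness).** *Fix a closed non-convex format $\mathcal C$, a rational $\mu\in(0,1)$, and $1\le\alpha<1/\mu$. It is NP-hard to approximate OPT within a factor $\alpha$ on $\mu$-instances. This holds even if $D=I$ and the condition number of $H$ is bounded by a constant depending on $\mathcal C$, $\mu$ and $\alpha$.*

Theorem 4 counts exact proximal steps. For rational formats its ratio is also achievable in the bit model, which gives the threshold.

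**Corollary 7 (The threshold).** *Fix a non-convex rational format, such as $N$:$M$ sparsity with $1\le N<M$, and a rational $\mu\in(0,1)$. On $\mu$-instances with rational data, every ratio $\alpha>1/\mu$ is achievable in deterministic polynomial time. No ratio $\alpha<1/\mu$ is achievable unless P = NP.*

### 3.4 Extension to Unstructured Sparsity

Unstructured pruning has one budget for the whole row, so it is not a product of small cells. Let $\mathrm{OPT}_k$ be the minimum of $L$ over vectors with at most $k\ge1$ nonzero entries.

**Theorem 8 (Sparsity against loss).** *Fix rationals $\mu\in(0,1)$ and $\sigma\ge1$. The input consists of $k$, a rational $w^*$, and a rational $H\succeq\mu I$ with unit diagonal. The task is to find $\hat w$ with at most $\sigma k$ nonzero entries and $L(\hat w)\le\alpha\,\mathrm{OPT}_k$.*

*a) For every fixed $\alpha>\max\{1,1/(\sigma\mu)\}$, this can be done in deterministic polynomial time.*

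*b) For every fixed $1\le\alpha<1/(\sigma\mu)$, it is NP-hard.*

At $\sigma=1$ the threshold is again $1/\mu$. Moreover, unless P = NP, $1/\mu$ is exactly the factor of extra weights needed to come arbitrarily close to $\mathrm{OPT}_k$. The algorithm in a) includes an enumeration step, so the degree of its running time depends on $\mu$, $\sigma$ and $\alpha$.

## 4 A TOY PROBLEM

Kübler et al. give an example with two cells in which SparseGPT passes an error to a cell that cannot absorb it. We enlarge this example.

Take $2m$ cells of size four, with $m\ge3$, so that $d=8m$. The first $m$ cells of $w^*$ equal $(3,3,1,0)$, and the others equal $(m,m,0,0)$. The Hessian has unit diagonal and entry $1-\mu$ between the third coordinates of any two different cells. All other entries are zero. This is a $\mu$-instance with $D=I$.

Besides Wanda and SparseGPT, we consider the simpler regularizers $R_0,R_1,R_2$ from the appendix of Kübler et al. Their proximal operators keep the two largest entries of a cell unchanged and shrink the others toward zero.

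**Theorem 9 (Early commitment).** *On this instance, for any $\mu\in(0,1)$, consider the following 2:4 masks:*

- *the mask of Wanda;*
- *the mask of SparseGPT;*
- *the two largest weights of each cell, at any iteration of the proximal gradient pruner of Kübler et al. with $R_0$, $R_1$ or $R_2$ and any schedule.*

*Every vector supported on one of these masks has loss at least $\frac{(1-\mu)d}{72}\,\mathrm{OPT}$.*

Masked gradient updates therefore cannot repair these masks. Algorithm 1 with the envelope is within $(1+5\varepsilon)/\mu$ of the optimum on the same instance, under the schedule of Theorem 4.

## 5 Discussion

In the worst case over $\mu$-instances, gradual pruning with the envelope is as good as any polynomial-time method, up to $\varepsilon$ and unless P = NP. The threshold is the same for all non-convex rational formats. Lemma 3 also gives a computable lower bound on OPT, against which any pruning method can be measured.

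The results have three limits. First, the guarantee is for Algorithm 1, and we do not prove it for the unmodified algorithm of Kübler et al. Second, the ratio comes from the convex stage and the final sweep. The stage $\mu<\lambda<1$ cannot worsen the bound, but we do not show that it helps. Third, Hessians of real models can have small $\mu$, and we report no experiments. The best ratio for typical Hessians, and the exact threshold in terms of the condition number, are not settled here.

## Impact Statement

This is a theoretical study of model compression. We see no societal consequences specific to it.

## A Proofs

### A.1 Proof of Fact 1

Taking $z=u$ shows that $\rho_c\ge0$. For $u\in\mathcal C$, every term of the supremum is at most zero. This proves (A1).

Let $h$ equal $\|\cdot\|_c^2$ on $\mathcal C$ and $+\infty$ elsewhere. Under the pairing $2z^\top D_cu$, its conjugate is $\|z\|_c^2-\operatorname{dist}_c^2(z)$, so its biconjugate is $\rho_c+\|\cdot\|_c^2$. The biconjugate is the largest closed convex minorant of $h$. This gives (A2) for $\rho_c$, and it gives $r_c\le\rho_c$ whenever $r_c$ satisfies (A1) and (A2). The statement about (A3) follows from the definition of $\rho_c$. ∎

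### A.2 Proof of Lemma 2

a) Let $\rho$ denote the envelope for $D_c=I$. The quantity $\|z\|^2-\operatorname{dist}^2(z)$ is the squared Euclidean norm of the $N$ largest entries of $z$ in absolute value. The dual of this norm is the $N$-support norm, and

$$\|u\|_{(N)}^2=\min\Big\{\sum_iu_i^2/p_i:\ p\in[0,1]^M,\ \sum_ip_i\le N\Big\}\tag{3}$$

with $0/0=0$. This is equivalent to the formula of Argyriou et al. (2012). If $u$ has more than $N$ nonzero entries, the minimum is attained at $p_i=\min\{1,|u_i|/\tau\}$, where $\tau$ makes the sum equal to $N$. The formula for $\rho$ now follows from A.1. For $N=1$ it reads $\|u\|_1^2-\|u\|^2=2r_{1:M}(u)$.

b) Condition (A1) is clear. Put $a_i=|u_i|$ and $e_j=e_j(a)$. Newton's identities give

$$\tilde r(u)+\|u\|^2=\frac{e_1^2}{3}+\frac23\sum_i\frac{a_i^3}{e_1}.$$

The function $t^3/s=(t^{3/2})^2/s$ is jointly convex for $t\ge0$ and $s>0$. So the right side is convex in $a\ge0$. It is also nondecreasing in each $a_i$, because

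$$\partial_i\frac{e_3}{e_1}=\frac{e_1(a_{-i})e_2(a_{-i})-e_3(a_{-i})}{e_1^2}\ge0 .$$

Hence $\tilde r+\|\cdot\|^2$ is convex and continuous in $u$. Since $D_c\succeq\gamma_{\min}(D_c)I$, condition (A2) follows.

Next we show $\rho\le\frac94\tilde r$. By homogeneity and symmetry, assume that $e_1=1$ and that $a_1$ is the largest entry. If $a_1\ge\frac12$, then (3) gives

$$\rho=2e_2(a_{-1})\le4a_1e_2(a_{-1})\le2\tilde r .$$

Otherwise $\rho=\frac12-\|a\|^2=2e_2-\frac12$, and we need $1-4e_2+9e_3\ge0$. Take a minimizer of this expression over the simplex with the fewest nonzero entries. When the sum of two entries is fixed, the expression is affine in their product. So any two nonzero entries of this minimizer are equal. With $j$ equal entries the value is $(j-2)(j-3)/(2j^2)\ge0$.

Finally, $\rho_c/\gamma_{\max}(D_c)$ satisfies (A1) and (A2) for the Euclidean norm. By Fact 1,

$$\rho_c\le\gamma_{\max}(D_c)\,\rho\le\tfrac94\chi\,\gamma_{\min}(D_c)\,\tilde r,$$

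which is (A3). ∎

### A.3 Proof of Lemma 3

After a linear change of variables in each cell, we may assume $D=I$. The format may then differ between cells, which plays no role below. Every block of $H$ now has norm at most 1.

As a function of cell $c$ alone, $L$ equals $\|w_c-z\|^2$ plus a constant. So each update minimizes $F_\lambda$ exactly over its cell. By (A2), the cell objective minus $(1-\lambda)\|\cdot\|^2$ is convex. With $\Delta=w^+-w$, this gives

$$F_\lambda(w)-F_\lambda(w^+)\ge(1-\lambda)\|\Delta\|^2.\tag{4}$$

Write $F_\lambda$ as the convex quadratic $L-\lambda\|\cdot\|^2$ plus a convex function that is separable over the cells. Immediately after its update, cell $c$ has zero as a partial subgradient. Later updates change only the gradient of the quadratic. Therefore the vector $g$ with

$$g_c=2\sum_{c'>c}H_{cc'}\Delta_{c'}$$

is a subgradient of $F_\lambda$ at $w^+$. It satisfies $\|g\|\le2n\|\Delta\|$.

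Let $v$ be optimal for (1). By (A1) and $H\succeq\mu I$,

$$\mathrm{OPT}=F_\lambda(v)\ge F_\lambda(w^+)+\langle g,v-w^+\rangle+(\mu-\lambda)\|v-w^+\|^2\ge F_\lambda(w^+)-\frac{n^2\|\Delta\|^2}{\mu-\lambda}.$$

Combining this with (4) proves the lemma. ∎

### A.4 Proof of Theorem 4

Let $w^k$ be the iterate after sweep $k$, and put $G_k=L(w^k)/\lambda_k+R(w^k)$. Set $G_0=L(w^0)/\lambda_1$, noting that $R(w^0)=0$. Sweeps do not increase $F_{\lambda_k}$, and the schedule is nondecreasing. Hence

$$G_k\le F_{\lambda_k}(w^{k-1})/\lambda_k\le G_{k-1}.$$

By (2), $G_0\le n\,\mathrm{OPT}/(\mu\lambda_1)$.

Let $B=n^2/(\varepsilon^2\mu)$ and $G^\star=\mathrm{OPT}/((1-2\varepsilon)\mu)$. For $\lambda_k$ in the stated interval, $\mu-\lambda_k\ge\varepsilon\mu$ and $1-\lambda_k\ge\varepsilon$. Dividing Lemma 3 by $\lambda_k$ gives $G_k\le G^\star+B(G_{k-1}-G_k)$, that is,

$$G_k-G^\star\le\frac{B}{B+1}\,(G_{k-1}-G^\star).$$

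At least $T$ consecutive sweeps are of this kind. So at the end of step 2,

$$G_{k_{\max}}\le G^\star+e^{-T/(B+1)}G_0\le(1+4\varepsilon)\frac{\mathrm{OPT}}\mu+\varepsilon\frac{\mathrm{OPT}}\mu .$$

In step 3, consider $L+KR$. Updating cell $c$ replaces $\|w_c-z\|_c^2+Kr_c(w_c)$ by $\operatorname{dist}_c^2(z)$, which is no larger by (A3). At the start of step 3 we have $L+KR\le KG_{k_{\max}}$, because $K\ge1$ and $\lambda_{k_{\max}}<1$. At the end $R=0$. Thus $L(\hat w)\le KG_{k_{\max}}$. ∎

### A.5 Proof of Lemma 5

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

> For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a biregular bipartite graph $(V,U,E)$ with maps $\pi_e:\Sigma\to\Sigma'$. A labeling satisfies $e=(v,u)$ if $\pi_e$ maps the label of $v$ to that of $u$. The task is to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a fraction $\delta$.

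Take $\delta=\eta^6/32$, $m=|V|$ and $q=|\Sigma|$. Write $x=(x_v)_{v\in V}$ with $x_v\in\mathbb R^\Sigma$. For $e=(v,u)$, let $\pi_ex_v\in\mathbb R^{\Sigma'}$ be the vector of sums of $x_v$ over the fibers of $\pi_e$. Let $y_u$ be the average of these vectors over the edges at $u$.

Below, $\mathbb E$ averages over a uniform edge $e=(v,u)$, so $v$ is uniform in $V$. For an integer $\Gamma_0\ge4(1+\sqrt{|\Sigma'|})^2/\eta^2$, put

$$Q(x)=\Gamma_0\,m\;\mathbb E\big[(\mathbf 1^\top x_v-1)^2+\|\pi_ex_v-y_u\|^2\big].$$

The stated bounds on $Q$ hold with $\Gamma=2q\Gamma_0$. If a labeling satisfies all edges, its indicator vector gives the YES case.

Now suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Let $Q(x)\le m$ and $\sum_ix_i^+\le m/\eta$. Define

$$\mathrm{err}_e=|\mathbf 1^\top x_v-1|+\|\pi_ex_v-y_u\|_1 .$$

Cauchy–Schwarz gives $\mathbb E\,\mathrm{err}_e\le\eta/2$. Since $\|x_v\|_1=2\cdot\mathbf 1^\top x_v^+-\mathbf 1^\top x_v$, we also get

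$$\mathbb E\|y_u\|_1\le\mathbb E\|x_v\|_1\le2/\eta .$$

Let $\Lambda_v=\{\ell:x_{v\ell}>\eta\}$. Let $S_v$ be the sum of the entries of $x_v$ that lie in $(0,\eta]$, and put $A_e=\sum_{\ell'\in\pi_e(\Lambda_v)}|y_{u\ell'}|$. The fibers that miss $\Lambda_v$ contribute at most $S_v$ to $\mathbf 1^\top x_v$. The other fibers contribute at most $A_e+\|\pi_ex_v-y_u\|_1$. As $S_v\ge0$, it follows that

$$1-S_v\le\min\{1,A_e\}+\mathrm{err}_e\le A_e^{1/3}+\mathrm{err}_e.\tag{5}$$

Label the vertices independently, with probabilities proportional to the absolute entries of $x_v$ and $y_u$. Use an arbitrary label when the vector is zero. If $P_e$ is the probability that $e$ is satisfied, then $\mathbb EP_e\le\delta$ and

$$P_e\,\|x_v\|_1\|y_u\|_1=\sum_\ell|x_{v\ell}|\,|y_{u,\pi_e(\ell)}|\ge\eta A_e .$$

By Hölder's inequality,

$$\mathbb EA_e^{1/3}\le\big(\eta^{-1}\,\mathbb EP_e\;\mathbb E\|x_v\|_1\;\mathbb E\|y_u\|_1\big)^{1/3}\le(4\delta/\eta^3)^{1/3}=\eta/2 .$$

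Averaging (5) gives $\mathbb ES_v\ge1-\eta$, which is the NO case. ∎

### A.6 Proof of Theorem 6

It suffices to prove hardness for a nonnegative quadratic polynomial $f$ whose quadratic part $H$ has the stated properties. Indeed, $f=L+f_{\min}$, where $w^*$ is the unconstrained minimizer and $f_{\min}\ge0$. Both can be computed by solving a linear system. For $\alpha\ge1$, an $\alpha$-approximation for $L$ then gives one for $f$.

**A tie.** A nonempty closed subset of $\mathbb R^M$ is convex if every point of $\mathbb R^M$ has a unique nearest point in it (Motzkin, 1935). So some point $y$ has two distinct nearest points $a,b\in\mathcal C$. Translate and scale so that $a=0$ and $\|b\|=1$. Then

$$2\langle y,b\rangle=1,\qquad\|u\|^2\ge2\langle y,u\rangle\quad\text{for all }u\in\mathcal C.\tag{6}$$

**The instance.** Fix a small rational $\eta\le\min\{\mu/2,1-\mu\}$, and take $Q$ from Lemma 5. Choose integers

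$$\Gamma_1\ge1+\max\{\Gamma,\ q\|y\|^2/\eta\},\qquad J\ge\Gamma_1/\eta .$$

There are $n=qmJ$ cells $w_{ij}$, with $i\le qm$ and $j\le J$. Put

$$\bar w_i=\frac1J\sum_jw_{ij},\qquad x_i=\langle b,\bar w_i\rangle,\qquad\zeta_i=\bar w_i-x_ib,\qquad\mathrm{var}_i=\frac1J\sum_j\|w_{ij}-\bar w_i\|^2,$$

and define

$$g_i=(1-\eta)\,\mathrm{var}_i+\mu x_i^2+\Gamma_1\|\zeta_i\|^2,\qquad f_0(w)=J\Big(\sum_ig_i+Q(x)\Big).$$

Let $H_0$ be the matrix of the quadratic part of $f_0$. On vectors with zero group means it equals $(1-\eta)I$. On the orthogonal complement, the vectors that are constant within groups, its spectrum lies in $[\mu,\Gamma_1]$.

A unit vector supported on one cell has squared norm $1/J$ in the second subspace. So the block diagonal $D_0$ of $H_0$ satisfies $(1-2\eta)I\preceq D_0\preceq I$. Set

$$f(w)=f_0(w)+w^\top(I-D_0)w .$$

Its quadratic part $H$ has block diagonal $I$, and $\mu I\preceq H\preceq(\Gamma_1+1)I$. Also $f\ge f_0\ge\mu\|w\|^2$.

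**YES case.** Put $w_{ij}=x_ib$ for the Boolean solution $x$. Then $w\in\mathcal C^n$ and

$$f(w)\le(\mu+2\eta)Jm.\tag{7}$$

**NO case.** Let $w\in\mathcal C^n$ satisfy $f(w)\le Jm$. Averaging (6) over group $i$ gives

$$\mathrm{var}_i\ge x_i-x_i^2-2\|y\|\|\zeta_i\|-\|\zeta_i\|^2 .$$

By the choice of $\Gamma_1$, we have $(\Gamma_1-1)t^2-2\|y\|t\ge-\eta/q$ for all $t$. Together with $\mathrm{var}_i\ge0$, this yields

$$g_i+\eta/q\ge(1-\eta)(x_i-x_i^2)^++\mu x_i^2.\tag{8}$$

The right side is at least $\mu x_i^+$, because $1-\eta\ge\mu$. Summing over $i$ gives $\sum_ix_i^+\le(1+\eta)m/\mu\le m/\eta$. Also $Q(x)\le m$, so the NO case of Lemma 5 applies.

For $0<x_i\le\eta$, the right side of (8) is at least $(1-\eta)^2x_i$. Therefore

$$f(w)\ge\big((1-\eta)^3-\eta\big)Jm\ge(1-4\eta)Jm .$$

This bound holds trivially when $f(w)>Jm$. The gap between the two cases is $(1-4\eta)/(\mu+2\eta)$, which exceeds $\alpha$ for small $\eta$.

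**Rational data.** In the original coordinates, the coefficients of $\|b-a\|^2f$ are rational functions of $a$ and $b$. If these points are irrational, build $f$ from fixed rational points within distance $\delta'$ of them. The stated properties of $H$ still hold exactly.

By the bounds on $Q$, the value $f(w)$ changes by $O(\delta')(\|w\|^2+n)$, with a constant that does not depend on the instance. This is $O(\delta')(f(w)+Jm)$. So a small enough constant $\delta'$ preserves the gap. ∎

### A.7 Proof of Corollary 7

The lower bound is Theorem 6. For the upper bound, we replace step 2 of Algorithm 1 by one convex program. We may assume $w^*\notin\mathcal C^n$.

Write $\mathcal C=\bigcup_i(b_i+V_i)$ with rational points $b_i$ and rational linear subspaces $V_i$. Minimize

$$L(w)-\mu\,w^\top Dw+\mu\sum_{c,i}t_{ci}$$

subject to

$$w_c=\sum_iu_{ci},\qquad u_{ci}\in p_{ci}b_i+V_i,\qquad\|u_{ci}\|_c^2\le t_{ci}p_{ci},\qquad p,t\ge0,\qquad\sum_ip_{ci}=1 .$$

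The program is convex because $H\succeq\mu D$. An optimum of (1) gives a feasible point of value OPT, whose norm is at most exponential in the input length. Uniform $p$ and large $t$ give an explicit relative interior point.

The ellipsoid method (Grötschel et al., 1988) therefore finds, in polynomial time, a rational feasible point of value at most

$$\mathrm{OPT}+\varepsilon\mu\sum_c\operatorname{dist}_c^2(w_c^*)\le(1+\varepsilon)\mathrm{OPT}.$$

For $p_{ci}>0$ the point $u_{ci}/p_{ci}$ lies in $\mathcal C$, and for $p_{ci}=0$ we have $u_{ci}=0$. By (A1) and (A2), $\rho_c(w_c)+\|w_c\|_c^2\le\sum_it_{ci}$. Hence

$$L(w)+\mu\sum_c\rho_c(w_c)\le(1+\varepsilon)\mathrm{OPT}.$$

Now run step 3 exactly. Each update applies one of finitely many rational affine maps of polynomial size, so the bit lengths stay polynomial. As in A.4, the output has loss at most $L(w)+\sum_c\rho_c(w_c)\le(1+\varepsilon)\mathrm{OPT}/\mu$. ∎

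### A.8 Proof of Theorem 8

a) Write $\mathrm{OPT}=\mathrm{OPT}_k$, $s=\lfloor\sigma k\rfloor$ and $\alpha_0=\max\{1,k/(\mu s)\}$. We achieve the ratio $(1+2\varepsilon)^2\alpha_0$ for any fixed $0<\varepsilon\le1$. This suffices, because $k/s\to1/\sigma$ as $k\to\infty$, and bounded $k$ can be solved by enumeration.

**Relaxation.** Let $V_k(w)=\|w\|_{(k)}^2-\|w\|^2$ on $\mathbb R^d$. The function $L+\mu V_k$ is convex and equals $L$ on $k$-sparse vectors. Using (3) and the ellipsoid method as in A.7, we compute $w$ with

$$L(w)+\mu V_k(w)\le(1+\varepsilon)\mathrm{OPT}.\tag{9}$$

If $w$ has at most $s$ nonzero entries, we return it. Otherwise choose $\tau>0$ so that the numbers $p_i=\min\{1,|w_i|/\tau\}$ sum to $s$. Then

$$V_s(w)=\tau^2\sum_ip_i(1-p_i).$$

Take a minimizer in (3) for budget $k$, multiply it by $s/k$, and truncate at 1. This shows that $V_s\le(k/s)V_k$. Hence

$$L(w)+V_s(w)\le(1+\varepsilon)\alpha_0\,\mathrm{OPT}.$$

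We compute two candidates and return the better one.

**First candidate.** We use pipage rounding (Ageev & Sviridenko, 2004), with $\tau$ fixed. Call $i$ *fractional* if $0<|w_i|<\tau$, and put

$$\Psi(w)=L(w)+(1+\varepsilon)\sum_{i\text{ fractional}}|w_i|\,(\tau-|w_i|).$$

Initially $\Psi\le(1+\varepsilon)^2\alpha_0\mathrm{OPT}$. Let $h=\lceil1/\varepsilon\rceil$, and suppose that more than $h$ coordinates are fractional, with signs $\xi_i$. The sum of $\xi_i\xi_jH_{ij}$ over fractional $i,j$ is nonnegative, and $H$ has unit diagonal. So some pair $i\ne j$ has $\xi_i\xi_jH_{ij}\ge-\varepsilon$.

Increase $|w_i|$ by $\theta$ and decrease $|w_j|$ by $\theta$, keeping both in $[0,\tau]$. Along this segment $\Psi$ is quadratic in $\theta$, with leading coefficient

$$2-2\xi_i\xi_jH_{ij}-2(1+\varepsilon)\le0 .$$

Moving to the better endpoint therefore does not increase $\Psi$. It also reduces the number of fractional coordinates and preserves $\sum_i\min\{1,|w_i|/\tau\}=s$.

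Once at most $h$ fractional coordinates remain, set them to zero. The result $\hat w$ is $s$-sparse, and

$$\sqrt{L(\hat w)}\le(1+\varepsilon)\sqrt{\alpha_0\mathrm{OPT}}+h\tau .$$

This proves the claim if $h\tau\le\varepsilon\sqrt{\mathrm{OPT}}$.

**Second candidate.** Suppose instead that $\mathrm{OPT}<h^2\tau^2/\varepsilon^2$. Return to the vector $w$ in (9), and let $A=\{i:|w_i|\ge\tau/2\}$. Let $v$ be an optimal $k$-sparse vector, with support $S$. By (9),

$$s-|A|\le\sum_{i\notin A}p_i\le\frac{2V_s(w)}{\tau^2}\le\frac{4\,\mathrm{OPT}}{\mu\tau^2}.$$

Also $\mu\|w-v\|^2\le(\sqrt{L(w)}+\sqrt{L(v)})^2\le6\,\mathrm{OPT}$, so

$$|A\setminus S|\le\frac{4\|w-v\|^2}{\tau^2}\le\frac{24\,\mathrm{OPT}}{\mu\tau^2}.$$

Since $|S\setminus A|\le s-|A|+|A\setminus S|$, the sets $S$ and $A$ differ in at most $52h^2/(\mu\varepsilon^2)$ elements. This is a constant. Solving least squares on every support of size at most $k$ within this distance of $A$ finds an exact optimum.

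b) Use the function $f$ of A.6 with $M=1$, $a=0$, $b=1$ and $y=\frac12$, and put $k=Jm$. Its Hessian has unit diagonal. In the YES case, (7) holds for a $k$-sparse vector.

In the NO case, let $w$ have at most $\sigma Jm$ nonzero entries, and suppose $f(w)\le Jm$. Then $Q(x)\le m$ and $\|w\|^2\le Jm/\mu$. For small $\eta$,

$$\sum_i|x_i|\le\|w\|_1/J\le m\sqrt{\sigma/\mu}\le m/\eta .$$

Let $\mathcal I=\{i:0<x_i\le\eta\}$ and $X=\sum_{i\in\mathcal I}x_i$. Lemma 5 gives $X\ge(1-\eta)m$. By Cauchy–Schwarz on the support of $w$,

$$(JX)^2\le\sigma Jm\sum_{i\in\mathcal I}\sum_jw_{ij}^2 .$$

Since $\sum_{i\in\mathcal I}x_i^2\le\eta X$, we get $\sum_{i\in\mathcal I}\mathrm{var}_i\ge X^2/(\sigma m)-\eta X$. So for small $\eta$,

$$f(w)\ge(1-\eta)^2\Big(\frac{1-\eta}\sigma-\eta\Big)Jm .$$

This also holds when $f(w)>Jm$. The ratio of this bound to (7) tends to $1/(\sigma\mu)$ as $\eta\to0$. As in A.6, a ratio $\alpha\ge1$ for $L$ gives the same ratio for $f$, and so distinguishes the two cases. ∎

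### A.9 Proof of Theorem 9

Setting the second weight of each of the first $m$ cells to zero gives $\mathrm{OPT}\le9m$.

Consider any 2:4 sparse vector whose third coordinate vanishes in each of the first $m$ cells. If one of the first two coordinates of a later cell is zero, the loss is at least $m^2$. Otherwise all third coordinates vanish, and the loss is at least $(1-\mu)m^2$. In both cases the ratio is at least $(1-\mu)m/9=(1-\mu)d/72$. It remains to show that each method prunes the third coordinate in the first $m$ cells.

*Wanda.* This is immediate, because $H$ has unit diagonal.

*SparseGPT.* Suppose that it has pruned the last two coordinates of each of the first $j<m$ cells. Its remaining weights minimize $L$ given the fixed ones. So the other $2m-j$ third coordinates have all been shifted by the number $\theta$ that minimizes

$$\mu(2m-j)\theta^2+(1-\mu)\big((2m-j)\theta-j\big)^2 .$$

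This gives $0\le\theta\le j/(2m-j)\le1$.

The score of a weight is its square divided by a diagonal entry of the inverse of a principal submatrix of $H$. That entry is at least 1, and it equals 1 for an uncorrelated coordinate. In cell $j+1$, the first two scores are therefore 9, the third is at most 4, and the fourth is 0. The claim follows by induction.

*The regularizers $R_0,R_1,R_2$.* The pruner starts at $w^*$ and alternates the step $z=w-H(w-w^*)/\gamma_{\max}(H)$ with the proximal operator. We show by induction that only the third coordinates change, and that they take a common value $y_1\in[0,1]$ in the first half and $y_2\in[0,1]$ in the second.

Initially $(y_1,y_2)=(1,0)$. With $\theta=1-\mu/\gamma_{\max}(H)\in[0,1]$, the gradient step produces values $z_1,z_2$ with

$$z_1+z_2=1,\qquad z_1-z_2=(1-\theta)+\theta(y_1-y_2)\in[-1,1].$$

Thus $z_1,z_2\in[0,1]$. The first two weights of each cell remain the largest, so the proximal operator leaves them unchanged and shrinks the third toward zero. This completes the induction. ∎
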